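# The smallest value of an additional observation when estimation is impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\delta_n$ be the Le Cam deficiency of $n$ independent observations relative to $n+1$. Wiklund found an experiment in which $\delta_n$ is of order $1/\sqrt n$ although no estimator is uniformly consistent in total variation. We determine how far this can be pushed among dominated experiments on standard Borel spaces that have no such estimator. All of them satisfy $\liminf n\delta_n\ge 1/e$, and one satisfies $n\delta_n\to1/e$. If the family of distributions is also convex, as Wiklund's is, then $\delta_n$ can be $O(n^{-1/2}(\log n)^{-b})$ for any $b<1$, but not for $b=1$. In the convex case $\delta_n$ is moreover at least of order $n^{-3/4}$, and this is attained along subsequences up to a factor that grows arbitrarily slowly. All our examples are restrictions of Wiklund's experiment.

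## 1 Introduction

The deficiency $\delta_n$ between $n$ and $n+1$ repetitions of an experiment is the most that one further observation can gain in a decision problem with losses in $[0,1]$. Torgersen [12] computed it for several translation experiments. Le Cam [10] bounded it under a dimension condition and showed that in general it need not tend to zero. Helgeland [8] and Mammen [11] obtained the rate $1/n$ for finite-dimensional experiments by estimating the unknown distribution and simulating an observation from the estimate.

This suggests that observations lose their value because the distribution has been learnt. Wiklund [15] showed that they can lose it for other reasons. The densities on $[0,1]$ that are bounded below by a constant smaller than one cannot be estimated uniformly in total variation, and yet $\delta_n$ is of order $1/\sqrt n$. He also observed that his method, the insertion of an observation from a fixed distribution, cannot give a faster rate.

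The same deficiency is studied under the name of sample amplification. Axelrod et al. [2, 3] show that amplification can require far fewer observations than learning. Their general insertion bound is of order $\sqrt{\chi_n^2/n}$, where $\chi^2_n$ is a minimax estimation risk, so it too stops at $1/\sqrt n$ when estimation is impossible. Lower bounds are known for product models and various particular families [2, 3], for rich families [15], and for families defined by Boolean functions [4]. We know of no published example that is not estimable and has $\delta_n=o(1/\sqrt n)$, and of no published lower bound that assumes only the lack of an estimator.

We show that an experiment that is not estimable can have the parametric rate $1/n$. In our example an observation is a cluster of independent draws, and the size of the cluster has a very heavy tail. A new observation can be cut out of the largest cluster without anything being estimated. This gives $n\delta_n\to1/e$. We then prove that no dominated experiment on a standard Borel space does better unless it is estimable. The constant comes from Finner's generalisation of Hölder's inequality.

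The example is not convex, whereas Wiklund's is, and convexity changes the answer. For convex families that are not estimable, $1/\sqrt n$ can be improved by any power of $\log n$ smaller than one, but not by $\log n$ itself. If the improvement is required only for infinitely many $n$, the critical exponent is $3/4$.

Section 2 fixes notation and Section 3 states the results. The examples are constructed in Section 4 and the lower bounds are proved in Section 5, using lemmas whose proofs are in Section 6. Appendix A lists the standard facts we use.

## 2 Notation and Terminology

Every experiment $\mathcal E=(X,P_\theta;\theta\in\Theta)$ in this paper has a standard Borel sample space and is dominated, with $dP_\theta=f_\theta\,d\mu$ for a probability measure $\mu$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. By the randomisation criterion [13, Chapter 6], the deficiency for losses in $[0,1]$ is
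$$\delta_{n,N}=\delta(\mathcal E^{\otimes n},\mathcal E^{\otimes N})=\inf_K\sup_\theta\|KP_\theta^{\otimes n}-P_\theta^{\otimes N}\|,$$
where $K$ ranges over Markov kernels. We put $\delta_n=\delta_{n,n+1}$.

The minimax risk is $\inf_{\hat P}\sup_\theta\mathbb E_\theta\|\hat P-P_\theta\|$, where $\hat P$ ranges over possibly randomised estimators based on $n$ observations. It is non-increasing in $n$, and we call $\mathcal E$ *estimable* if its limit is zero. We call $\mathcal E$ *convex* if its family of measures is closed under finite mixtures. For $r>1$, let $\mathcal W_r$ be Wiklund's experiment, given by all Lebesgue densities $f\ge1/r$ on $[0,1]$.

For $N>n$ define
$$\psi(n,N)=\max_{0\le u\le1}(u^n-u^N)=\max_{0\le\beta\le1}(\beta-\beta^{N/n}).$$

## 3 Main results

We begin with the examples.

**Theorem 1.** *Fix $r>1$.*

*(a) There is a restriction of $\mathcal W_r$ that is not estimable and, for a constant $C_r$ and all $N>n\ge2$, satisfies*
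$$\delta_{n,N}\le\psi(n,N)+C_r\frac{N-n}{n^2}.$$

*(b) For every $b\in(0,1)$ there is a convex restriction of $\mathcal W_r$ that is not estimable and satisfies $\delta_n=O(n^{-1/2}(\log n)^{-b})$.*

*(c) For every sequence $\omega_n\to\infty$ there is a convex restriction of $\mathcal W_r$ that is not estimable and satisfies $\delta_n\le\omega_nn^{-3/4}$ for infinitely many $n$.*

Each part has a converse. No richness, boundedness or moment condition is needed.

**Theorem 2.** *Let $\mathcal E$ be a dominated experiment on a standard Borel space that is not estimable.*

*(a) There is a $\kappa>0$ such that for all $N>n\ge1$*
$$\delta_{n,N}\ge\psi(n,N)-(2N+1)e^{-\kappa(N-n)}.$$

*(b) If $\mathcal E$ is convex, then $\limsup_n\sqrt n\,(\log n)\,\delta_n=\infty$.*

*(c) If $\mathcal E$ is convex, then $\liminf_nn^{3/4}\delta_n>0$.*

Parts (a) of the two theorems give exact constants.

**Corollary 1.** *Every experiment as in Theorem 2 satisfies*
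$$\delta_n\ge\frac1{en}-O\Big(\frac{\log n}{n^2}\Big),\qquad\liminf_n\delta_{n,\lfloor\lambda n\rfloor}\ge(\lambda-1)\lambda^{-\lambda/(\lambda-1)}\quad(\lambda>1).$$
*For the experiment in Theorem 1(a), $n\delta_n\to1/e$ and $\delta_{n,\lfloor\lambda n\rfloor}\to(\lambda-1)\lambda^{-\lambda/(\lambda-1)}$ for every $\lambda>1$.*

*Proof.* The statements involving $\lambda$ follow from $\max_\beta(\beta-\beta^\lambda)=(\lambda-1)\lambda^{-\lambda/(\lambda-1)}$.

Let $m=\lceil3\kappa^{-1}\log n\rceil$. Taking $u=e^{-1/n}$ gives
$$\psi(n,n+m)\ge e^{-1}(1-e^{-m/n})\ge e^{-1}\Big(\frac mn-\frac{m^2}{2n^2}\Big).$$
Since $\delta_n\ge\delta_{n,n+m}/m$ by (A1), Theorem 2(a) gives the lower bound on $\delta_n$. The matching upper bound follows from Theorem 1(a) and $\psi(n,n+1)=n^n/(n+1)^{n+1}\le1/(en)$. ∎

In particular, either of the conditions $\liminf n\delta_n<1/e$ and $\liminf\delta_{n,2n}<1/4$ guarantees a uniformly consistent estimator, and neither inequality can be made non-strict.

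## 4 Proof of upper bounds (Theorem 1)

All three examples come from one construction. Let $Q_0$ be fair coin tossing on $\{0,1\}^{\mathbf N}$. For $j\ge1$, let $Q_j$ be $Q_0$ conditioned on the $j$th coordinate being $1$. Fix a non-increasing function $a:(0,1)\to\{1,2,\dots\}$ and a measurable function $c:(0,1)\to(0,1]$ whose integral $\bar c$ lies in $[1/r,1)$.

An observation is a *cluster* $(V,Y_1,\dots,Y_L)$. Its *mark* $V$ is uniform on $(0,1)$. Given $V$, its *length* $L$ is uniform on $\{1,\dots,a(V)\}$. Its *entries* $Y_i$ are independent with law $Q_Z$, where $Z$ is an unobserved *label*. Let $P_j$, $j\ge0$, be the law of the cluster when, given $(V,L)$, the label is $0$ with probability $c(V)$ and $j$ otherwise. Let $\mathcal C$ be the experiment $(P_j;j\ge1)$, and let $\operatorname{conv}\mathcal C$ consist of the finite mixtures of its measures.

**Lemma 1.** *Up to a Borel isomorphism of sample spaces, $\mathcal C$ and $\operatorname{conv}\mathcal C$ are restrictions of $\mathcal W_r$. Neither is estimable.*

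*Proof.* For $j\ge1$,
$$\frac{dP_j}{dP_0}=c(V)+(1-c(V))\,2^L\,\mathbf 1\{Y_1(j)=\dots=Y_L(j)=1\}.$$
So $P_j$ has density at least $\bar c\ge1/r$ with respect to the non-atomic probability measure $\bar c^{-1}c(V)\,dP_0$. The first claim follows from (A5).

The event $\{Y_1(j)=1\}$ shows that $\|P_i-P_j\|\ge(1-\bar c)/2$ for $i\ne j$. Fix an estimator $\hat P$ based on $n$ observations. The events $B_j=\{\|\hat P-P_j\|<(1-\bar c)/4\}$ are disjoint, so their probabilities under $P_0$ tend to zero. The ratios $dP_j^{\otimes n}/dP_0^{\otimes n}$ have a common law under $P_0^{\otimes n}$ and are therefore uniformly integrable. Hence the probability of $B_j$ under $P_j$ also tends to zero, and the minimax risk is at least $(1-\bar c)/4$. ∎

The next lemma says that a few entries can be taken from a long cluster almost without trace. Whenever a kernel below cannot carry out an instruction, it returns a fixed value.

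**Lemma 2.** *Remove the last $T$ entries from a cluster with given mark $v$ and label $z$. The result can be coupled, with error probability at most $T/a(v)$, to a cluster with mark $v$ and label $z$ together with $T$ further independent entries of law $Q_z$.*

*Proof.* Let the cluster consist of the first $L$ terms of an independent $Q_z$-sequence. Let $L^\circ\in\{1,\dots,a(v)\}$ be congruent to $L-T$ modulo $a(v)$. Since $L^\circ$ is uniform, the first $L^\circ$ terms and the following $T$ terms have the required joint law. They are the result of the removal unless $L\le T$. ∎

*Proof of Theorem 1(a).* Take $\mathcal C$ with $a(v)=\lceil e^{1/v}\rceil$ and $c(v)=\min(1,v^2/v_0^2)$, where $v_0=1-1/r$. Let $m=N-n$. Call the observed cluster with the smallest mark $V_*$ the donor. The kernel acts as follows.

1. Draw $m$ independent marks $V_k'$ uniformly from $(V_*,1)$, and lengths $L_k'$ uniformly from $\{1,\dots,a(V'_k)\}$.
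2. Remove $T=\sum_kL_k'$ entries from the donor and use them to fill the $m$ new clusters.
3. Independently for each $k$, with probability $c(V_k')$, overwrite the entries of the $k$th new cluster by independent draws from $Q_0$.
4. Return all $N$ clusters in uniformly random order.

We have $(a(w)+1)/2\le e^{1/w}$. The substitution $s=1/v-1/w$ has $dw=w^2\,ds$ and $w=v(1+ws)\le v(1+s)$. Therefore
$$\mathbb E\Big[\frac T{a(V_*)}\,\Big|\,V_*=v\Big]\le\frac m{1-v}\int_v^1e^{1/w-1/v}\,dw\le\frac{mv^2}{1-v}\int_0^\infty(1+s)^2e^{-s}\,ds=\frac{5mv^2}{1-v}.$$
Since $V_*$ has density $n(1-v)^{n-1}$, we get $\mathbb E[T/a(V_*)]\le10m/(n^2-1)$. The donor has label $0$ with probability $\mathbb Ec(V_*)\le2/(v_0n)^2$.

Suppose the true measure is $P_j$. Apply Lemma 2 conditionally on all marks, the labels and the new lengths. If the donor has label $0$, also replace the removed entries by independent draws from $Q_j$. These modifications change the output with probability at most
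$$\frac{10m}{n^2-1}+\frac2{(v_0n)^2}.$$

Given its marks, the modified output has the same law as a sample from $P_j^{\otimes N}$ with those marks. In both, the smallest mark is in a uniformly random position and the other marks are independent and uniform above it. So the two laws differ only in the distribution of the smallest mark, whose densities are $n(1-v)^{n-1}$ and $N(1-v)^{N-1}$. These cross once, so their total variation distance is $\psi(n,N)$. ∎

Under a mixture, different clusters have different non-zero labels and a single donor is no longer representative. We therefore choose among many donors and manufacture only short clusters. The new cluster is hidden by random insertion, as in Helgeland [8]; see also [2, 15].

**Lemma 3.** *Let $c\equiv1/r$, $0<p\le\tau\le1/2$ and $\ell\ge\sup_{v>\tau}a(v)$. For $n\ge2$, the experiment $\operatorname{conv}\mathcal C$ satisfies*
$$\delta_n\le\sqrt{\frac\tau n}+\frac{2^{1+\ell/2}}{n\sqrt p}+\frac\ell{a(p)}+e^{-np/3}.$$

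*Proof.* Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The donors are the clusters in the first part with mark at most $p$. Their number $B$ is $\operatorname{Bin}(n_1,p)$, so $\mathbb P(B=0)\le e^{-np/3}$. The kernel draws a mark uniformly from $(\tau,1)$ and a corresponding length, which is at most $\ell$. It fills the new cluster from a uniformly chosen donor and inserts it at a uniformly random position in the second part.

Under a mixture $P$ the labels are independent with some law $w$, and they are independent of the marks and lengths. Let $R_z$ be the law of a cluster with label $z$ conditioned on $V>\tau$, and let $R=\sum_zw_zR_z=P(\,\cdot\mid V>\tau)$. Let $\hat R$ be the average of $R_z$ over the labels of the donors, with $\hat R=R$ if $B=0$.

By Lemma 2 the output can be modified, with probability at most $\ell/a(p)+e^{-np/3}$, to have the following form. The first part has law $P^{\otimes n_1}$. Given the first part and its labels, the second part consists of $n_2$ independent observations from $P$ with one from $\hat R$ inserted at random.

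The conditional density of the second part with respect to $P^{\otimes(n_2+1)}$ is the average of $d\hat R/dP$ over the coordinates. By the Cauchy–Schwarz inequality, the law of the modified output is within
$$\frac12\Big(\frac{\mathbb E\chi^2(\hat R,P)}{n_2+1}\Big)^{1/2}\tag{1}$$
of $P^{\otimes(n+1)}$. Since $R_z\le2^\ell R_0$, on $\{B\ge1\}$ we have
$$\mathbb E[\chi^2(\hat R,R)\mid B]\le\frac1B\sum_zw_z\int\frac{dR_z}{dR}\,dR_z\le\frac{2^\ell}B.$$
Moreover $\mathbb E[B^{-1};B\ge1]\le2\,\mathbb E(B+1)^{-1}\le4/(np)$, and $1+\chi^2(\hat R,P)=(1+\chi^2(\hat R,R))/(1-\tau)$. Hence $\mathbb E\chi^2(\hat R,P)\le2\tau+2^{\ell+3}/(np)$. Substituting in (1) completes the proof. ∎

*Proof of Theorem 1(b).* Take $a(v)=\lceil v^{-1/(2b)}\rceil$ and fix $s\in(b,1)$. For large $n$ apply Lemma 3 with
$$p=n^{-s},\qquad\ell=\Big\lfloor\frac{1-s}2\log_2n\Big\rfloor,\qquad\tau=\ell^{-2b}.$$
The first term is $O(n^{-1/2}(\log n)^{-b})$. The second is $O(n^{-1/2-(1-s)/4})$, the third is $O(n^{-s/(2b)}\log n)$, and the fourth is $\exp(-n^{1-s}/3)$. The last three are of smaller order than the first. ∎

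*Proof of Theorem 1(c).* Let $n_0=a_0=1$. Recursively choose $n_k\ge4n_{k-1}$ so large that
$$\omega_{n_k}\ge3+2^{1+a_{k-1}/2}\qquad\text{and}\qquad e^{-\sqrt{n_k}/3}\le1/n_k,$$
and put $a_k=a_{k-1}n_k$. Let $a(v)=a_k$ for $n_{k+1}^{-1/2}<v\le n_k^{-1/2}$. For $n=n_k$ with $k\ge1$, Lemma 3 with $p=\tau=n^{-1/2}$ and $\ell=a_{k-1}$ gives $\delta_n\le\omega_nn^{-3/4}$. ∎

## 5 Proof of lower bounds (Theorem 2)

All three bounds follow the information density of the sample. A kernel cannot increase it by much, whereas genuine observations do increase it when estimation is impossible.

By a *prior* we mean a distribution $\pi$ with positive weights on a finite list of members of the family, repetitions being allowed. Let $\vartheta\sim\pi$ and, given $\vartheta$, let $\xi_1,\xi_2,\dots$ be independent with law $P_\vartheta$. For $x\in X^k$ write $f_\theta(x)=\prod_if_\theta(x_i)$ and $f_\pi(x)=\sum_\theta\pi(\theta)f_\theta(x)$. Define
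$$\iota(\theta;x)=\log\frac{f_\theta(x)}{f_\pi(x)},$$
with the value $-\infty$ when $f_\theta(x)=0$. For a finite set $I$ of indices put $J_I=\iota(\vartheta;(\xi_i)_{i\in I})$, and let $J_k=J_{\{1,\dots,k\}}$ and $J_0=0$. These variables are integrable, because $J_k\le-\log\pi(\vartheta)$ and $\mathbb Ee^{-J_k}\le1$.

The five lemmas of this section are proved in Section 6. The first is a change-of-measure bound of the kind used in information-spectrum converses [14]. It matters here that the threshold may depend on the parameter.

**Lemma 4.** *For every prior, every function $s$ of the parameter with values in $[-\infty,\infty)$, and every $t>0$,*
$$\delta_{n,N}\ge\mathbb P(J_n\le s(\vartheta))-\mathbb P(J_N\le s(\vartheta)+t)-e^{-t}.$$

**Lemma 5.** *If $\mathcal E$ is not estimable, there is a $\kappa>0$ such that for all $n,m\ge1$ some prior satisfies*
$$\mathbb P(J_{n+m}-J_n\le\kappa m)\le2e^{-\kappa m}.$$

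*Proof of Theorem 2(a).* Let $m=N-n$ and $t=\kappa m$, and take the prior of Lemma 5. Fix $\beta\in(0,1)$ and choose $s(\theta)$ such that
$$\mathbb P(J_n<s(\theta)\mid\vartheta=\theta)\le\beta\le\mathbb P(J_n\le s(\theta)\mid\vartheta=\theta).$$
Let $I_1,\dots,I_N$ be the cyclic intervals of length $n$ in $\{1,\dots,N\}$. Each index lies in exactly $n$ of them. Finner's inequality (A3), applied conditionally on $\vartheta$, gives
$$\mathbb P(J_{I_j}<s(\vartheta)\text{ for all }j)\le\beta^{N/n}.$$
By exchangeability, $J_N-J_{I_j}>t$ for all $j$ outside an event of probability at most $2Ne^{-t}$. Hence
$$\mathbb P(J_N\le s(\vartheta)+t)\le\beta^{N/n}+2Ne^{-t}.$$
Lemma 4 gives $\delta_{n,N}\ge\beta-\beta^{N/n}-(2N+1)e^{-t}$, and we maximise over $\beta$. ∎

For convex experiments we also need to control the fluctuations of $J_n$. The following is a truncated form of the Efron–Stein inequality [6].

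**Lemma 6.** *Let $\Delta=J_n-J_{n-1}$. For every prior and every $T\in(0,\infty]$,*
$$\mathbb E\big|J_n-\mathbb E[J_n\mid\vartheta]\big|\le\big(n\,\mathbb E[\Delta^2;|\Delta|\le T]\big)^{1/2}+2n\,\mathbb E[|\Delta|;|\Delta|>T].$$

Wiklund's lower bound uses a hypercube of perturbations with disjoint supports. A convex family need not contain one, so we use a version in which the supports may overlap.

**Lemma 7.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $Q$ be a probability measure and let $u_1,\dots,u_M$ satisfy $\sum_j|u_j|\le1/2$. Suppose that $(1+\sum_j\sigma_ju_j)\,dQ$ belongs to $\mathcal E$ for every $\sigma\in\{-1,1\}^M$. Let $G_{jk}=\int u_ju_k\,dQ$. If $\|G\|_{\rm op}\le1/(32n)$ and $n\operatorname{tr}G\ge C_0$, then*
$$\delta_n\ge c_0\sqrt{\operatorname{tr}G/n}.$$

Convexity supplies such cubes. Given densities $f_1,\dots,f_{2M}$ of members of the family, write
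$$S=\sum_{i=1}^{2M}f_i,\qquad d_j=f_{2j}-f_{2j-1}.\tag{2}$$
For any $\alpha_1,\dots,\alpha_M\in[0,1]$ take $dQ=S\,d\mu/(2M)$ and $u_j=\alpha_jd_j/(2S)$, with $0/0=0$. Then $\sum_j|u_j|\le1/2$, and $(1+\sum_j\sigma_ju_j)\,dQ$ is a mixture of the $f_i$ with weights $(1\pm\alpha_j/2)/(2M)$. The matrix in Lemma 7 is
$$G_{jk}=\frac{\alpha_j\alpha_k}{8M}\int\frac{d_jd_k}S\,d\mu.\tag{3}$$

**Lemma 8.** *Let $M\ge1$ and $\gamma>0$. Every infinite sequence of probability densities has a subsequence of length $2M$ for which, in the notation (2), $|\int d_jd_k/S\,d\mu|\le\gamma$ whenever $j\ne k$.*

*Proof of Theorem 2(b).* Suppose that $\delta_n=O(n^{-1/2}(\log n)^{-1})$. We first show that $J_1$ then has a quadratic tail, uniformly over priors.

Fix a prior and $n\ge2$, and let $M=8n$. Draw $f_1,\dots,f_{2M}$ independently from the prior and take all $\alpha_j=1$. Since $\sum_k|d_k|\le S$, the absolute row sums of (3) are at most $1/(4M)$. Thus $\|G\|_{\rm op}\le1/(32n)$, and Lemma 7 shows that every realisation satisfies
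$$\operatorname{tr}G\le\max\big(C_0/n,\;n\delta_n^2/c_0^2\big).\tag{4}$$

Fix $f_1$ and a point $x$ with $f_1(x)>8Mf_\pi(x)$. The variable $S(x)-f_1(x)$ has mean $(2M-1)f_\pi(x)$, so it is at most $f_1(x)/2$ with probability at least $1/2$. In that case $d_1(x)^2/S(x)\ge f_1(x)/6$. Consequently
$$\mathbb E\operatorname{tr}G=\frac18\,\mathbb E\int\frac{d_1^2}S\,d\mu\ge\frac1{96}\,\mathbb P(J_1>\log(64n)).$$
By (4), this probability is $O((\log n)^{-2})$. As $n$ is arbitrary, there is a constant $K_1$ such that $\mathbb P(J_1>t)\le K_1/t^2$ for all $t>0$ and all priors.

Next we transfer this bound to $\Delta=J_n-J_{n-1}$. If $q$ is the conditional density of $\xi_n$ given $\xi_1,\dots,\xi_{n-1}$, then
$$\Delta=\log\frac{f_\vartheta(\xi_n)}{q(\xi_n)}=J_{\{n\}}+\log\frac{f_\pi(\xi_n)}{q(\xi_n)}.$$
Both $e^{-\Delta}$ and $f_\pi(\xi_n)/q(\xi_n)$ have mean at most one. Hence
$$\mathbb P(|\Delta|>t)\le4K_1/t^2+e^{-t/2}+e^{-t}\le K_2/t^2.$$
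Lemma 6 with $T=\sqrt n$ now gives a constant $K_3\ge1$, independent of the prior, such that
$$\mathbb E\big|J_n-\mathbb E[J_n\mid\vartheta]\big|\le B_n:=K_3\sqrt{n\log n}.$$

Finally take the prior of Lemma 5 with $m=\lceil30B_n/\kappa\rceil$. Put $s(\vartheta)=\mathbb E[J_n\mid\vartheta]+10B_n$ and $t=10B_n$. Then $\mathbb P(J_n\le s(\vartheta))\ge0.9$. If $J_{n+m}\le s(\vartheta)+t$, then either $J_n<\mathbb E[J_n\mid\vartheta]-10B_n$ or $J_{n+m}-J_n\le\kappa m$. By Lemma 4,
$$\delta_{n,n+m}\ge0.9-0.1-2e^{-30B_n}-e^{-10B_n}\ge1/2.$$
So $\delta_n\ge1/(2m)$, which is of order $(n\log n)^{-1/2}$. This contradicts the assumption. ∎

*Proof of Theorem 2(c).* By (A2), a totally bounded family is estimable. So $\mathcal E$ contains an infinite sequence of measures at pairwise distance at least some $\varepsilon\in(0,1]$. Let $M=\lceil\sqrt n\,\rceil$ and $\gamma=\varepsilon^2/(64M^2)$, and select $2M$ of these measures by Lemma 8. By the Cauchy–Schwarz inequality,
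$$\frac1{8M}\int\frac{d_j^2}S\,d\mu\ge\frac1{8M}\cdot\frac{(2\varepsilon)^2}{2M}\ge\gamma.$$
We may therefore choose $\alpha_j\le1$ so that $G_{jj}=\gamma$ for all $j$. The other entries of (3) are at most $\gamma/(8M)$ in absolute value, so $\|G\|_{\rm op}\le2\gamma\le1/(32n)$. Since $n\operatorname{tr}G=n\varepsilon^2/(64M)\to\infty$, Lemma 7 gives $\delta_n\ge c_0\varepsilon/(8\sqrt{nM})$ for all large $n$. ∎

## 6 Remaining proofs

*Proof of Lemma 4.* Let $\zeta$ be the output of a kernel $K$ from $X^n$ to $X^N$ applied to $(\xi_1,\dots,\xi_n)$. For every $y$ we have $\sum_\theta\pi(\theta)e^{\iota(\theta;y)}\le1$. Therefore
$$\mathbb Ee^{\iota(\vartheta;\zeta)-J_n}\le\iint\sum_\theta\pi(\theta)e^{\iota(\theta;y)}\,K_x(dy)\,f_\pi(x)\,\mu^{\otimes n}(dx)\le1.$$
By Markov's inequality,
$$\mathbb P(\iota(\vartheta;\zeta)\le s(\vartheta)+t)\ge\mathbb P(J_n\le s(\vartheta))-e^{-t}.$$
The left side exceeds $\mathbb P(J_N\le s(\vartheta)+t)$ by at most $\sup_\theta\|KP_\theta^{\otimes n}-P_\theta^{\otimes N}\|$. Take the infimum over $K$. ∎

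*Proof of Lemma 5.* Let $10\varepsilon>0$ be the limit of the minimax risk. We claim that for every $n$ and $\eta>0$ there is a prior with the following property: every estimator based on $n$ observations, with values in the support of the prior, satisfies $\mathbb P(\|\hat P-P_\vartheta\|\le\varepsilon)\le\eta$.

Suppose this fails for some $n$ and $\eta$. Since $L^1(\mu)$ is separable, the family has a dense sequence $P_1,P_2,\dots$. By the minimax theorem, for each $k$ there is a randomised estimator with values in $\{P_1,\dots,P_k\}$ that is within $\varepsilon$ of the truth with probability at least $\eta/2$ under each of $P_1,\dots,P_k$. Replace its output by the $P_j$ of smallest index within $\varepsilon$ of that output. Let $w_{k,j}(x)$ be the resulting probability of returning $P_j$. For $i\le k$,
$$\sum_{j\in A_i}\int w_{k,j}\,dP_i^{\otimes n}\ge\frac\eta2,\qquad A_i=\{j\le i:\|P_j-P_i\|\le2\varepsilon\}.\tag{5}$$

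Along a diagonal subsequence of $k$, each $w_{k,j}$ has a weak-$*$ limit $w_j$ in $L^\infty(\mu^{\otimes n})$. The limits are non-negative and sum to at most one. They satisfy (5) for every $i$, because $A_i$ is finite. Giving any missing mass to $P_1$ defines an estimator. By density and the bound $\|P^{\otimes n}-P_i^{\otimes n}\|\le n\|P-P_i\|$, it is within $3\varepsilon$ of the truth with probability at least $\eta/4$ under every member of the family.

Run this estimator on $\ell$ independent samples and select among the outputs by (A2), using further observations. This shows that the limit of the minimax risk is at most $9\varepsilon+(1-\eta/4)^\ell$. For large $\ell$ this is a contradiction, and the claim follows.

Now take the prior of the claim with $\eta=e^{-m\varepsilon^2/2}$. Condition on $(\xi_1,\dots,\xi_n)=x$ and let $\pi_x$ be the posterior. For $y\in X^m$ put $q(y)=\sum_\theta\pi_x(\theta)f_\theta(y)$ and
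$$h_\theta(y)=\frac{f_\theta(y)}{q(y)}\,\mathbf 1\{0<f_\theta(y)\le e^tq(y)\}.$$
The increment $J_{n+m}-J_n$ equals $\log(f_\vartheta/q)$ evaluated at $(\xi_{n+1},\dots,\xi_{n+m})$. By the Cauchy–Schwarz inequality and $h_\theta h_{\theta'}\le e^t\sqrt{h_\theta h_{\theta'}}$,
$$\begin{aligned}\mathbb P(J_{n+m}-J_n\le t\mid x)^2&=\Big(\int\sum_\theta\pi_x(\theta)h_\theta\,q\,d\mu^{\otimes m}\Big)^2\\&\le\sum_{\theta,\theta'}\pi_x(\theta)\pi_x(\theta')\int h_\theta h_{\theta'}\,q\,d\mu^{\otimes m}\\&\le e^t\sum_{\theta,\theta'}\pi_x(\theta)\pi_x(\theta')\Big(\int\sqrt{f_\theta f_{\theta'}}\,d\mu\Big)^m.\end{aligned}$$
A draw from the posterior is an estimator of the kind in the claim. Averaging over $x$, and using Jensen's inequality and the affinity bound in (A4), we obtain
$$\mathbb P(J_{n+m}-J_n\le t)^2\le e^t\big(\eta+(1-\varepsilon^2)^{m/2}\big)\le2e^{t-m\varepsilon^2/2}.$$
Take $\kappa=\varepsilon^2/6$ and $t=\kappa m$. ∎

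*Proof of Lemma 6.* Let $\mathcal F_i$ be generated by $\vartheta,\xi_1,\dots,\xi_i$. The variable $\Delta_i=J_n-J_{\{1,\dots,n\}\setminus\{i\}}$ has the same law as $\Delta$. Its second term does not involve $\xi_i$, and the observations are independent given $\vartheta$. Hence
$$J_n-\mathbb E[J_n\mid\vartheta]=\sum_{i=1}^n\big(\mathbb E[\Delta_i\mid\mathcal F_i]-\mathbb E[\Delta_i\mid\mathcal F_{i-1}]\big).$$
Split $\Delta_i$ into $\Delta_i\mathbf 1\{|\Delta_i|\le T\}$ and the remainder. The first pieces give orthogonal martingale differences, each with second moment at most $\mathbb E[\Delta^2;|\Delta|\le T]$. Each remainder contributes at most $2\,\mathbb E[|\Delta|;|\Delta|>T]$ in $L^1$. ∎

*Proof of Lemma 7.* Let $\sigma$ be uniform and put $g=\sum_j\sigma_ju_j$ and $D=\operatorname{tr}G$. Write $\|\cdot\|_2$ for the norm in $L^2(Q)$. Then
$$\mathbb E\|g\|_2^2=D\le\frac14,\qquad\mathbb E\|g\|_2^4=D^2+2\sum_{j\ne k}G_{jk}^2\le3D^2.$$
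Let $\hat g_k$ be the posterior mean of $g$ given $\xi_1,\dots,\xi_k$, and let $e_k=\|g-\hat g_k\|_2^2$. By the Minkowski and Jensen inequalities $\mathbb Ee_k^2\le48D^2$. We claim that
$$D/2\le\mathbb Ee_k\le D\qquad(k\le2n).\tag{6}$$

If $\sigma'$ is drawn from the posterior, then $\mathbb Ee_k=D-\mathbb E\|\hat g_k\|_2^2$ and $\mathbb E\|\hat g_k\|_2^2=\mathbb E\,\sigma^{\mathsf T}G\sigma'$. The mutual information of $\sigma$ and $\sigma'$ is at most $k\,\mathbb E\,\mathrm{KL}(P_\sigma,Q)\le kD\le2nD$. Let $\tilde\sigma$ be an independent copy of $\sigma$. Since $\cosh x\le e^{x^2/2}$, replacing $\sigma$ and $\tilde\sigma$ in turn by standard Gaussian vectors gives
$$\mathbb Ee^{8n\sigma^{\mathsf T}G\tilde\sigma}\le\det(I-64n^2G^2)^{-1/2}\le e^{64n^2\operatorname{tr}(G^2)}\le e^{2nD}.$$
The entropy inequality in (A4) yields $8n\,\mathbb E\,\sigma^{\mathsf T}G\sigma'\le4nD$, which proves (6).

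The increment $J_{k+1}-J_k$ is $\log((1+g)/(1+\hat g_k))$ evaluated at $\xi_{k+1}$, and both densities lie in $[1/2,3/2]$. Given $\sigma,\xi_1,\dots,\xi_k$, Taylor's formula shows that its mean lies in $[e_k/3,e_k]$ and that its second moment is at most $6e_k$. Lemma 6 with $T=\infty$ therefore gives
$$\mathbb E\big|J_k-\mathbb E[J_k\mid\sigma]\big|\le\sqrt{12nD}\qquad(k\le2n).\tag{7}$$

Let $A\ge1$ be an absolute constant to be chosen, and let $C_0=A^2$. Put $m=\lceil A\sqrt{n/D}\,\rceil$, which is at most $n$, and $t=mD/36$. The variable $h=\mathbb E[J_{n+m}-J_n\mid\sigma]$ is non-negative, with $\mathbb Eh\ge mD/6$ and $\mathbb Eh^2\le48m^2D^2$. By the Paley–Zygmund inequality, $\mathbb P(h\ge3t)\ge1/6912$.

Set $s(\sigma)=\mathbb E[J_n\mid\sigma]+t$ when $h\ge3t$, and $s(\sigma)=-\infty$ otherwise. By (7),
$$\mathbb P(J_n\le s(\sigma))\ge\frac1{6912}-\frac{\sqrt{12nD}}t,\qquad\mathbb P(J_{n+m}\le s(\sigma)+t)\le\frac{\sqrt{12nD}}t.$$
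We have $t\ge A\sqrt{nD}/36\ge A^2/36$. For $A$ large enough, Lemma 4 therefore gives $\delta_{n,n+m}\ge10^{-4}$. The result follows from (A1) and $m\le2A\sqrt{n/D}$. ∎

Lemma 8 is in the spirit of Aldous's subsequence principle [1]. We give a direct argument.

*Proof of Lemma 8.* Colour each set of $2M$ indices by recording, for all $j\ne k$, whether $\int d_jd_k/S\,d\mu$ is above $\gamma$, below $-\gamma$, or neither. By Ramsey's theorem there is an infinite set of indices on which the colour is constant. Suppose that on this set, for some $j\ne k$, the integral is always above $\gamma$. The case below $-\gamma$ is identical.

Fix the indices in all positions other than $2j-1$ and $2j$, leaving a gap of $2^H$ indices for these two positions. Let $g_1,\dots,g_{2^H}$ be the densities in the gap. Let $S_0$ be the sum of the fixed densities, so that $|d_k|\le S_0$. On $\{S_0>0\}$ put $F_i=g_i/S_0$. With $\varphi(x,y)=(y-x)/(1+x+y)$, our assumption says that
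$$\int\varphi(F_i,F_l)\,d_k\,d\mu>\gamma\qquad\text{for all }i<l.\tag{8}$$

Choose one of the $H$ dyadic block sizes $2,4,\dots,2^H$ uniformly, and then a dyadic block of that size uniformly. Given the block, choose $i,i'$ uniformly from its left half and $l$ uniformly from its right half, all independently. Fix a sample point. Let $p_t^-$, $p_t^+$ and $p_t$ be the proportions of indices with $F>t$ in the left half, the right half and the whole gap. Dyadic averages form a martingale with increments $\pm(p_t^+-p_t^-)/2$. By orthogonality of its $H$ increments,
$$\mathbb E(p_t^+-p_t^-)^2\le4p_t/H.$$

Antisymmetry gives $\mathbb E\varphi(F_i,F_{i'})=0$. Also, for $x,t\ge0$,
$$0\le\frac{\partial}{\partial t}\varphi(x,t)=\frac{1+2x}{(1+x+t)^2}\le\frac1{1+2t}.$$
Writing $\varphi(F_i,F_l)-\varphi(F_i,F_{i'})$ as an integral of this derivative, we obtain
$$|\mathbb E\varphi(F_i,F_l)|\le\int_0^\infty\frac{\mathbb E|p_t^+-p_t^-|}{1+2t}\,dt\le\frac2{\sqrt H}\int_0^\infty\frac{\sqrt{p_t}}{1+2t}\,dt.$$

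Now $\int|d_k|\,d\mu\le2$ and $\int|d_k|\,p_t\,d\mu\le\int S_0\,p_t\,d\mu\le1/t$. Hence $\int|d_k|\sqrt{p_t}\,d\mu\le\sqrt{2/t}$, and averaging (8) gives
$$\gamma\le\frac{2\sqrt2}{\sqrt H}\int_0^\infty\frac{dt}{\sqrt t\,(1+2t)}.$$
The integral is finite, so this is false for large $H$. ∎

## References

[1] D. J. Aldous. Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. *Z. Wahrsch. verw. Gebiete* 40 (1977).

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.* 52 (2024). arXiv:2201.04315.

[3] B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML* (2020). arXiv:1904.12053.

[4] N. Bansal, M. C. Caro and G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269 (2026).

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

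[6] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9 (1981).

[7] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992).

[8] J. Helgeland. Additional observations and statistical information in the case of 1-parameter exponential distributions. *Z. Wahrsch. verw. Gebiete* 59 (1982).

[9] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[10] L. Le Cam. On the information contained in additional observations. *Ann. Statist.* 2 (1974).

[11] E. Mammen. The statistical information contained in additional observations. *Ann. Statist.* 14 (1986).

[12] E. Torgersen. Comparison of translation experiments. *Ann. Math. Statist.* 43 (1972).

[13] E. Torgersen. *Comparison of Statistical Experiments.* Cambridge University Press, 1991.

[14] S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40 (1994).

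[15] T. Wiklund. Information in additional observations of a non-parametric experiment that is not estimable. arXiv:2007.09691 (2020).

## A Basic facts and definitions

**(A1)** A kernel can be applied to the first $n$ observations while the others are kept. So $\delta_n$ is non-increasing, and the triangle inequality gives $\delta_{n,n+m}\le m\delta_n$.

**(A2)** Given candidates $P_1,\dots,P_\ell$ and $n$ observations from $P$, the minimum distance estimate selects a candidate $\hat P$ with $\mathbb E\|\hat P-P\|\le3\min_i\|P_i-P\|+\ell^2/\sqrt n$. This is a weak form of the bounds in [5, Chapter 6].

**(A3)** Let $\xi_1,\dots,\xi_N$ be independent, and let $I_1,\dots,I_k$ be sets of indices such that each index lies in exactly $n$ of them. If the event $A_j$ depends only on $(\xi_i)_{i\in I_j}$, then $\mathbb P(\bigcap_jA_j)\le\prod_j\mathbb P(A_j)^{1/n}$. This is Finner's inequality [7] for indicators.

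**(A4)** The Hellinger affinity satisfies $\int\sqrt{dP\,dQ}\le(1-\|P-Q\|^2)^{1/2}$. The entropy inequality states that $\int F\,dP\le\mathrm{KL}(P,Q)+\log\int e^F\,dQ$ for bounded $F$. The Paley–Zygmund inequality states that $\mathbb P(h\ge\mathbb Eh/2)\ge(\mathbb Eh)^2/(4\,\mathbb Eh^2)$ for $h\ge0$ with $0<\mathbb Eh^2<\infty$.

**(A5)** A standard Borel space with a non-atomic probability measure is isomorphic to $[0,1]$ with Lebesgue measure, by a measure-preserving Borel isomorphism [9, Theorem 17.41]. Such an isomorphism preserves deficiencies, convexity and minimax risks.
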